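# Logarithmic Conductivity and Density of States for a planar Class D Network with many Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a square lattice of class D quantum dots with independent Haar orthogonal scattering matrices, joined by $N$ channels in each direction. For all $N$ above an absolute constant we prove that the zero-energy conductivity of an annulus of size $L$ is self-averaging, with mean $N+(1/\pi+o(1))\ln L$. This holds as $L\to\infty$ uniformly in $N$, so it includes the regime where the logarithm exceeds the classical value. For each such fixed $N$, the mean zero-energy density of states at the centre of an open disc grows as $(\ln L)^{1+o(1)}$. The proof rests on an exact loop formula for the quantum correction to the conductance.

## I. Introduction

A disordered sample that is small enough to be ergodic is described by a single random matrix. For a superconductor without time-reversal and spin-rotation symmetry this matrix belongs to class D [1], and its density of states (DOS) has a peak at zero energy. Kalisch and Braak [2] computed the DOS at finite matrix size and asked whether the peak matters in the macroscopic limit. For a single matrix they found that it does not, and that the saddle-point manifold appearing at zero energy can be ignored.

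In an extended sample this manifold is the target of a non-linear sigma model, and the expected answer is different. Renormalization predicts a two-dimensional *thermal metal*, whose zero-energy DOS diverges logarithmically and whose conductivity grows as $\pi^{-1}\ln L$ [3,4]. The evidence comes from field theory and simulations [5–7]. The difficulty is that the logarithm eventually exceeds the classical conductivity around which one expands. We know of no earlier proof of either growth law.

We prove both for a network with sufficiently many channels, the first with its constant and the second with its exponent. The network is related exactly to a random walk in a Dirichlet environment. Classical representations are known for class C networks [8], and a Dirichlet representation is known for directed unitary networks, which have no loops [9]. We use three ideas from the theory of Dirichlet walks:

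- Sabot's moment estimates along flows, with which he proved transience for $d\ge3$ [10];
- the integration by parts of Enriquez and Sabot [11];
- the conditional law of two-terminal fluxes found by Perrel and Sabot [12].

The versions we need are proved below. The closest sharp asymptotics we know concern diffusion in a critical incompressible flow [13].

Section II defines the network, states the theorem and introduces the walk. Section III derives identities that are exact at finite size. Section IV shows that for large $N$ the walk is close to Brownian motion on all large scales. Section V derives the two growth laws, and Section VI concludes.

## II. The class D Network

Place a dot at each site of a finite set $V\subset\mathbb Z^2$. Every directed nearest-neighbour edge $e=(e^-,e^+)$ with an end in $V$ carries $N$ channels. Edges with an end outside $V$ are leads. The dots have independent scattering matrices $O_x$, Haar distributed in $O(4N)$. A zero-energy state is a real amplitude $\psi$ on the channels satisfying
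$$\psi_{\mathrm{out}(x)}=O_x\,\psi_{\mathrm{in}(x)},\qquad x\in V,$$
with prescribed values $\xi$ on the incoming leads. The determinant of this system is analytic in the $O_x$. It equals one when every dot passes each channel straight on, with any signs. Hence there is almost surely a unique solution.

For the conductivity we take the annulus $V=\{L<|x|<\lambda L\}$, with $\lambda\ge2$ fixed and $L\ge5$ an integer. The Landauer conductance is $g=\operatorname{tr}\mathsf t^T\mathsf t$, where $\mathsf t$ is the transmission matrix from the outer to the inner leads. Let $u$ be discrete harmonic in $V$, equal to $0$ on the outer terminal $\{|x|\ge\lambda L\}$ and to $1$ on the inner terminal $\{|x|\le L\}$. Put
$$\mathcal C=\sum_{\{x,y\}}(u_x-u_y)^2,\qquad \sigma_L=g/\mathcal C ,$$
where the sum is over undirected edges. Then $\mathcal C\to2\pi/\ln\lambda$, and Kirchhoff's laws would give $\sigma_L=N$.

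For the DOS we take $V=\{|x|<L\}$. Let $\psi^c$ be the state with unit amplitude in the incoming lead channel $c$ alone. The DOS per channel at the origin is
$$n_L=\frac1{2\pi\cdot4N}\sum_c|\psi^c_{\mathrm{out}(0)}|^2 .$$

**Theorem.** *There is an absolute constant $N_0$ with the following properties.*

*(a) For every $\lambda\ge2$, as $L\to\infty$ and uniformly in $N\ge N_0$,*
$$\mathbb E\,\sigma_L=N+\Big(\frac1\pi+o(1)\Big)\ln L,\qquad \operatorname{Var}\sigma_L=o\big((\mathbb E\,\sigma_L)^2\big).$$

*(b) For every fixed $N\ge N_0$, $\ \mathbb E\,n_L=(\ln L)^{1+o(1)}$ as $L\to\infty$.*

Constants $c,C$ never depend on $N$ or $L$ unless stated, and $\|\cdot\|_q$ is the $L^q$ norm over the disorder. The closed and open lattice discs are $D(z,r)$ and $D^\circ(z,r)$.

For simple random walk we use the Harnack inequality, the difference estimates, and two expansions [14]. The potential kernel is $\frac2\pi\ln|x|+\text{const}+O(|x|^{-2})$, and the Green function at the centre of $D(0,r)$ is $\frac2\pi\ln r+O(1)$.

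### The random walk

Let $\alpha=N/2$. Give the directed edges of $\mathbb Z^2$ independent weights $W_e$ with density $w^{\alpha-1}e^{-w}/\Gamma(\alpha)$, and put $W_x=\sum_{e^-=x}W_e$. In this environment the walk $X$ leaves $x$ along $e$ with probability $W_e/W_x$. Its law is $P_x$, with expectation $E_x$.

Write $\nabla_ef=f(e^+)-f(e^-)$. We call $f$ *harmonic* at $x$ if $\sum_{e^-=x}W_e\nabla_ef=0$. The Green function $G(y,x)$ is the expected number of visits to $x$, starting from $y$ and before leaving $V$, divided by $W_x$.

**Lemma 1.** *Inject the mass $|\xi_e|^2$ on each incoming lead $e$, and let it follow the walk until it leaves $V$. The resulting flows through the edges have the same joint law as the intensities $|\psi_e|^2$.*

*Proof.* Let the $\nu_x$ be independent and uniform on the unit sphere of $\mathbb R^{4N}$, and let $0<t<1$. With the input $\xi$ held fixed, define two random contractions by
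$$F(\psi)_{\mathrm{out}(x)}=t\,O_x\psi_{\mathrm{in}(x)},\qquad \tilde F(\psi)_{\mathrm{out}(x)}=t\,|\psi_{\mathrm{in}(x)}|\,\nu_x .$$
Both $1-F$ and $1-\tilde F$ are bi-Lipschitz bijections with positive Jacobian. For bounded continuous $\Psi$ and a probability density $\eta$,
$$\mathbb E\int\Psi\big((1-F)^{-1}y\big)\eta(y)\,dy=\int\Psi(\psi)\,\mathbb E\big[\eta(\psi-F\psi)\det(1-DF)\big]\,d\psi, \tag{1}$$
and likewise for $\tilde F$.

Fix a generic $\psi$ and let $v_x=\psi_{\mathrm{in}(x)}/|\psi_{\mathrm{in}(x)}|$. We may take $\nu_x=O_xv_x$, so that $F\psi=\tilde F\psi$ and $O_x=\nu_xv_x^T+R_x$. In an orthonormal basis containing $\nu_x$, each row of $R_x$ can be negated separately without changing its law given $\nu_x$. A determinant is affine in each row. Averaging therefore removes every $R_x$ and turns $\det(1-DF)$ into $\det(1-D\tilde F)$.

Thus (1) is the same for both maps. Letting $\eta\to\delta_0$ shows that their fixed points have the same law. The sums of squared coordinates of $\nu_x$ over the four outgoing edges are distributed as $W_e/W_x$. So the intensities of the fixed point of $\tilde F$ solve the flow equations of the walk, damped by $t^2$. Let $t\uparrow1$. ∎

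Let $h(x)$ be the probability that the walk from $x$ leaves $V$ at the inner terminal. It has the same terminal values as $u$. The fluxes between the terminals are
$$a=\sum_{e^-\ \mathrm{outer}}W_e\,h(e^+),\qquad b=\sum_{e^-\ \mathrm{inner}}W_e\,(1-h(e^+)).$$
For standard Gaussian $\xi$ on the outer leads, Lemma 1 shows that $\frac12|\mathsf t\xi|^2$ has the law of $a$. Since $g$ is the average of $|\mathsf t\xi|^2$ over $\xi$,
$$\mathbb E\,g=2\,\mathbb E\,a,\qquad \operatorname{Var}g\le4\operatorname{Var}a. \tag{2}$$

## III. Exact Identities

This section applies to every $N$ and to any finite network with two non-adjacent terminals.

### The loop formula

Give each rooted closed path $\gamma$ the mass $\mu(\gamma)=|\gamma|^{-1}\prod_{e\in\gamma}W_e/W_{e^-}$, and define
$$T(u,f)=-\sum_{\gamma\subset V}\mu(\gamma)\sum_{e\in\gamma}u(e^-)\,\nabla_ef .$$
Adding a constant to $u$ or $f$ does not change $T$.

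**Lemma 2.** *There is a random variable $a^*\in[0,a]$ such that, for every $F\in C^1[0,\infty)$ with bounded derivative,*
$$\mathbb E\big[F(a)\,\big(a-\alpha\mathcal C-T(u,h)\big)\big]=\mathbb E\big[F'(a)\,a^*\big]. \tag{3}$$

In particular $\mathbb E\,g=N\mathcal C+2\,\mathbb E\,T(u,h)$.

*Proof.* With $\partial_e=W_e\,\partial/\partial W_e$, the Gamma law gives $\mathbb E[(W_e-\alpha)\Psi]=\mathbb E\,\partial_e\Psi$. Apply this to $\Psi=F(a)(1-u(e^-))\nabla_eh$ and sum over $e$. Because $h$ is harmonic and $u$ is discrete harmonic, the left side is $\mathbb E[F(a)(a-\alpha\mathcal C)]$.

Differentiating the equation for $h$ gives $\partial_eh(y)=G(y,e^-)W_e\nabla_eh$. Hence
$$\partial_e\nabla_eh=W_e\big(G(e^+,e^-)-G(e^-,e^-)\big)\nabla_eh .$$
The factor in front of $\nabla_eh$ lies in $[-1,0]$, which justifies the integration by parts. The terms with $G(e^-,e^-)$ cancel by harmonicity. Since $W_eG(e^+,e^-)$ is the $\mu$-integral of the number of traversals of $e$, the other terms sum to $T(u,h)$.

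Finally $\partial_ea=J_e\nabla_eh$, where $J$ is the flow produced by injecting $W_e$ on the outer leads. The martingale property of $h(X)$ gives $\sum_eJ_e(\nabla_eh)^2=a$. So $a^*=\sum_e(1-u(e^-))J_e(\nabla_eh)^2$ lies in $[0,a]$. ∎

### Gauge transformations

Consider a finite connected graph with a non-empty set $\mathcal B$ of boundary vertices. The other vertices are called interior. Write $\ln W=W^\perp+\nabla\varphi$, with $W^\perp$ orthogonal to all gradients. Let $\mathcal G$ be generated by $W^\perp$ and the interior sums $W_x$. The masses of interior loops are $\mathcal G$-measurable.

For $\phi\in\mathbb R^{\mathcal B}$, let $f_\phi$ be the harmonic extension of $e^\phi$, and set
$$W^\phi_e=W_e\,\frac{f_\phi(e^+)}{f_\phi(e^-)},\qquad K_{vv'}=\sum_{e^-=v}W_e\,P_{e^+}(X\text{ hits }\mathcal B\text{ at }v').$$

**Lemma 3.** *The environments with the same $\mathcal G$-data as $W$ are the $W^\phi$, with $\phi$ taken modulo constants. The conditional law on this set has density proportional to*
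$$\exp\Big(-\sum_{v,v'}K_{vv'}\,e^{\phi_{v'}-\phi_v}\Big).$$

*Proof.* Adding $\ln f$ to $\varphi$ preserves the interior sums exactly when $f$ is harmonic. This gives the first claim.

Now change variables from the interior values of $\varphi$ to the sums $W_x$. Up to sign, the Jacobian is the interior determinant of $W_x\delta_{xy}-W_{xy}$. It is $\mathcal G$-measurable, since $\varphi$ acts on this matrix by conjugation. In the density $\exp\sum_e(\alpha\ln W_e-W_e)$, only the weights of edges leaving $\mathcal B$ contribute a dependence on $\phi$. Their sum is the displayed one. ∎

This density is log-concave, with Hessian $\mathcal E(f)=\sum K_{vv'}(f_{v'}-f_v)^2$. The Brascamp–Lieb inequality [15] bounds the variance of a function by the mean of its squared gradient, measured with the inverse Hessian.

Let $A$ be a $\mathcal G$-measurable linear functional that vanishes on constants, and put
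$$\Phi=A(\varphi)-\mathbb E[A(\varphi)\mid\mathcal G],\qquad |A|=\sup_{f\text{ harmonic}}\frac{|A(f)|}{\mathcal E(f)^{1/2}} .$$
The derivative of $\Phi$ in a harmonic direction $f$ is $A(f)$. Applying the inequality conditionally to $\Phi$ and to $\Phi^2$ gives
$$\|\Phi\|_2\le\big\||A|\big\|_2,\qquad \|\Phi\|_4\le3\,\big\||A|\big\|_4. \tag{4}$$

### Two terminals

Contract each terminal to a point, and take these two points as $\mathcal B$. There is then one gauge parameter. Its generator $\partial$ moves $\varphi$ in the direction $h$, and $\partial a=a$, $\partial b=-b$.

By Lemma 3, $ab$ is $\mathcal G$-measurable and $s=\frac12\ln(a/b)$ has conditional density proportional to $e^{-2\sqrt{ab}\cosh s}$, as in [12]. Thus $a$ and $b$ have the same law, and $s\to0$ in probability whenever $a\to\infty$ in probability. Integration by parts in $s$ gives
$$\mathbb E[\partial\Psi\mid\mathcal G]=\mathbb E[(a-b)\Psi\mid\mathcal G] \tag{5}$$
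for smooth $\Psi$ growing at most exponentially in $s$, together with its derivative. The choices $\Psi=a-b$ and $\Psi=(a-b)^3$ yield
$$\|a-b\|_2^2=2\,\mathbb E\,a,\qquad \|a-b\|_4^2\le6\|a\|_2. \tag{6}$$

The unit current $i=\nabla u/\mathcal C$ has $|i|\le1$ and $\sum_{\{x,y\}}i_{xy}^2=1/\mathcal C$. The variable $\zeta=\frac12\sum_ei_e\ln W_e$ satisfies $\partial\zeta=1$, so $s=\zeta-\mathbb E[\zeta\mid\mathcal G]$. Its Laplace transform is
$$\mathbb E\,e^{2t\zeta}=\prod_{\{x,y\}}\frac{\Gamma(\alpha+ti_{xy})\Gamma(\alpha-ti_{xy})}{\Gamma(\alpha)^2}.$$
The Cauchy–Schwarz and Jensen inequalities give the first bound below. Equation (5) with $\Psi=b^{-6}$ and Hölder's inequality give the second:
$$\mathbb E\,e^{ts}\le e^{Ct^2/(N\mathcal C)}\quad(|t|\le N/4),\qquad \|1/a\|_6\le\|e^{2s}\|_6. \tag{7}$$

## IV. Brownian Approximation

### Harnack constants

Let $H(z,r)$ be the largest ratio $\max f/\min f$ on $D(z,r)$, over positive $f$ harmonic in $D^\circ(z,2r)$. Let $\tau$ be the exit time of the larger disc. Comparing exit distributions shows that every $f$ harmonic there satisfies
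$$\operatorname{osc}_{D(z,r)}f\le2H(z,r)\,\big(\operatorname{Var}_xf(X_\tau)\big)^{1/2},\qquad x\in D(z,r). \tag{8}$$

We write $H^C$ for a constant times a product of boundedly many Harnack constants. Such products also control hitting probabilities. The probability of hitting a disc before leaving a domain is at least the ratio of the Green function, with pole at the disc's centre, at the starting point to its maximum on the rim. This ratio is at least $1/H^C$ if a bounded chain of discs, whose doubles lie in the domain and avoid the pole, covers the rim and reaches the starting point.

Fix $H_0$ larger than both $9$ and the supremum of the Harnack constants of simple random walk. We then choose, in this order, a large exponent $p$, a small $\epsilon$ and a large $N_0$. Only moments of $H^C$ of bounded order will occur, and $p$ is large enough for all of them. Consider the hypothesis
$$\mathbb P\big(H(0,r)>H_0\big)\le\epsilon\quad\text{for all integers }1\le r<R. \tag{9}$$

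**Lemma 4.** *Assume (9). Then $\|H(0,r)\|_p\le C$ for $r\le R$. For $1\le r\le r'\le R$ there are variables $\Theta(z;r,r')$, independent of the weights leaving $D(z,r)$, with $\|\Theta\|_p\le C(r/r')^\kappa$. Here $\kappa>0$ is absolute and $C$ does not depend on $\epsilon$. They have the following properties, where $V$ is the annulus.*

*(i) If $f$ is harmonic in $D(z,r')$, then $\operatorname{osc}_{D(z,r)}f\le\Theta\operatorname{osc}_{D(z,r')}f$.*

*(ii) If $z$ is a terminal site adjacent to $V$ and $r'\le L/10$, then $\operatorname{osc}_{D(z,r)}h\le\Theta$.*

*(iii) Let $D(z,r')\subset V$. Let $f$ and $q$ be harmonic in $V\setminus D(z,r)$ and vanish off $V$, with $q>0$ on $V$. Then $\operatorname{osc}_{V\setminus D(z,r')}(f/q)\le\Theta\operatorname{osc}_V(f/q)$.*

*Proof.* For $100\le m\le r$, tile the plane by squares of side $l=\lfloor r/m\rfloor$. Call a tile good if $H(y,3l)\le H_0$ at its lower left corner $y$. These events have bounded range of dependence. Counting connected sets shows that, except with probability $(C\epsilon^c)^m$, every connected set of at least $m/4$ tiles meeting $D(0,2r)$ is at least half good.

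Let $f$ be positive and harmonic in $D^\circ(0,2r)$, and take a level strictly between its extremes on $D(0,r)$. By the maximum principle, every circuit around $D(0,r)$ inside the larger disc has an edge crossing that level. By planar duality, such edges contain a dual path from radius $r$ to radius $3r/2$. This path meets at least $cm$ good tiles. Levels differing by more than a factor $H_0$ share no good tile, and there are at most $Cm^2$ tiles. Hence
$$\mathbb P(\ln H(0,r)>Cm)\le(C\epsilon^c)^m .$$
Multiplying transition probabilities along paths also gives $\mathbb E\,H(0,r)^{2p}\le C^{pr}$ for large $N$. By Cauchy–Schwarz this covers the remaining tail, and it covers $r<100$. The moment bound follows.

Next consider the disjoint annuli $\{l<|x-z|<4l\}$, $l=4^ir$, contained in $D(z,r'-1)$. Omit boundedly many of the smallest. Call an annulus good if the Harnack constants of radius about $l/100$, on a bounded grid in its interior, are at most $H_0$. These events are independent and have probability at least $1-C\epsilon$.

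In a good annulus, non-negative harmonic functions vary by a bounded factor along the circle of radius $2l$. Apply this to $\sup f-f$ and $f-\inf f$ for (i), and to $q\sup(f/q)-f$ and $f-q\inf(f/q)$ for (iii). With the maximum principle, each good annulus reduces the oscillation by a factor $1-c$. In (ii), the terminal contains a disc of radius $l/4$ centred on that circle. The walk hits it with probability at least $c$ when crossing a good annulus.

So take $\Theta=(1-c)^{\#\{\text{good annuli}\}}$. Its moment bound follows from $(1-c)^p+C\epsilon\le(1-c/2)^p$. ∎

### Convergence of the walk

Call a sequence of environments *Brownian at scale $R_j\to\infty$* if it has the following property. For every convergent sequence $x_j/R_j$ and every $t<1/4$, the rescaled exit law of $D(x_j,tR_j)$ from its centre becomes uniform. Iterating these steps shows that the rescaled walks converge to Brownian motion, up to parametrization.

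In such a sequence the walk surrounds any fixed annulus with probability bounded below. By the maximum principle, the Harnack constants at scale $R_j$ are then bounded. Consequently bounded harmonic functions, and normalized positive ones, have locally uniformly convergent subsequences. The limits have the mean value property and are harmonic in the Euclidean sense.

**Proposition 5.** *Let $N_j\ge N_0$ and $R_j\to\infty$. Assume (9) with $R=R_j$, and that $s\to0$ in probability for the annulus $L=R_j$, $\lambda=2$. Then a subsequence of the environments is almost surely Brownian at scale $R_j$.*

*Proof.* By Lemma 4(i), (ii) and a union bound, the rescaled functions $h$ are asymptotically equicontinuous in probability, up to the boundary. We first show that $\operatorname{Var}h(v)\to0$ when $v/L$ tends to an interior point.

Fix a small $\delta$. Remove from $V$ the disc $D(v,\delta L)$ and the boundary layer of width $\delta L$. Cut the rest into blocks by a grid of mesh $L/M$, with $M\gg1/\delta$. Each block $B$ lies in a disc $D(z,r)$ with $r=\lceil2L/M\rceil$. Put $H_B=H(z,r)$ and $\Theta_B=\Theta(z;r,\delta L/2)$.

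Resample the weights leaving $B$, and mark the new quantities by primes. Let $f=h-h'$, and let $q_B$ be the probability of hitting $B$ before leaving $V$. Then $f/q_B$ is an average of $f$ over $B$, and
$$(a-b)-(a'-b')=\sum_{e^-\notin V}W_e\,f(e^+).$$
This identity determines a weighted average of $f/q_B$ over sites adjacent to the terminals. Lemma 4(iii) therefore gives
$$|f(v)|\le q_B(v)\,\frac{|a-b|+|a'-b'|}{\sum_{e^-\notin V}W_e\,q_B(e^+)}+q_B(v)\,\Theta_B\,(\operatorname{osc}_Bh+\operatorname{osc}_Bh'). \tag{10}$$

Every path between the terminals crosses the circle of radius $(2-\delta/2)L$. So the denominator is at least $\max(a,a')$ times the minimum of $q_B$ on that circle. By Harnack's inequality, the ratio of $q_B(v)$ to this minimum is tight. Since $s\to0$, the first term of (10) tends to zero in probability. Its contribution to $\mathbb E f(v)^2$ vanishes because $|f|\le1$.

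The martingale $h(X)$ has expected quadratic variation at most one, and the discs $D^\circ(z,2r)$ have bounded overlap. By (8),
$$\sum_Bq_B(v)\,H_B^{-2}(\operatorname{osc}_Bh)^2\le C .$$
Using the symmetry between $h$ and $h'$, we obtain
$$\limsup_j\sum_B\mathbb E f(v)^2\le C\limsup_j\mathbb E\max_B\Theta_B^2H_B^2\le C_\delta M^{-\kappa}.$$
The Efron–Stein inequality, followed by $M\to\infty$, shows that $h(v)-Y_v\to0$ in $L^2$. Here $Y_v$ is the conditional mean of $h(v)$ given the layer and $D(v,\delta L)$.

Take $v'$ at distance about $3\delta L$ from $v$. Given the layer, $Y_v$ and $Y_{v'}$ are independent, and they are close by equicontinuity. So $Y_v$ has small variance given the layer. Resampling the whole layer changes $h$ little, by boundary continuity and the maximum principle. Letting $\delta\to0$ proves that $\operatorname{Var}h(v)\to0$.

Along a subsequence, $h$ thus converges uniformly in probability to a deterministic function $\bar h$ with the correct boundary values. For small rational $t$, $\bar h(x)$ equals its average over the circle of radius $t$ around $x$, taken with a limit of the disorder-averaged exit law. That law does not depend on $x$ and is invariant under quarter turns. Mollifying and letting $t\to0$ gives $\Delta\bar h=0$. So $\bar h=\log_2(2/|x|)$.

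Along a further subsequence the convergence is almost sure, simultaneously for all translates of the annulus by rational multiples of $L$. Any limit of the exit laws from the centre of $D(x,t)$ then reproduces $\ln|\cdot-z|$ for $5/4<|x-z|<7/4$. Its non-zero Fourier modes vanish, so it is uniform. ∎

**Corollary 6.** *If $N_0$ is large enough, (9) holds for all $R$ and all $N\ge N_0$.*

*Proof.* Otherwise take $N_j\to\infty$, and let $R_j$ be the first radius with $\mathbb P(H(0,R_j)>H_0)>\epsilon$. On bounded sets the walk tends to simple random walk, so $R_j\to\infty$. By (7), Proposition 5 applies. The Euclidean Harnack inequality then gives $\limsup H(0,R_j)\le9$ almost surely along a subsequence, a contradiction. ∎

### Loops of one scale

For $k\ge0$ let $\rho=2^k$ and $z\in\rho\mathbb Z^2$. Define
$$\vartheta_k(\gamma)=\Big(1-\Big|\log_2\frac{\operatorname{diam}\gamma}{16\rho}\Big|\Big)_+,\qquad \chi_{k,z}(\gamma)=\vartheta_k(\gamma)\,\frac{(\rho-\operatorname{dist}(z,\gamma))_+}{\sum_{z'\in\rho\mathbb Z^2}(\rho-\operatorname{dist}(z',\gamma))_+},$$
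except that $\vartheta_0=1$ for diameters below $16$. These weights sum to one. They are $C/\rho$-Lipschitz in the Hausdorff distance and supported on paths in $D(z,33\rho)$.

Let $T_{k,z}$ be $T$ with the weight $\chi_{k,z}$ inserted. Let $T^0_{k,z}$ be the same expression for simple random walk on all of $\mathbb Z^2$. Reversibility gives
$$T^0_{k,z}(u,f)=\sum_{\{x,y\}}\Lambda^{k,z}_{xy}\,(u_x-u_y)(f_x-f_y),$$
where $\Lambda^{k,z}_{xy}$ counts weighted traversals from $x$ to $y$. The Green function expansion shows that $\Lambda^{k,z}$ is bounded. It changes by at most $C/\rho$ under a unit translation. The same expansion, divided among the four edges at a site, gives
$$\sum_{2^k\le\lambda L}\ \sum_z\Lambda^{k,z}_{xy}=\frac{\ln L}{2\pi}+O(1), \tag{11}$$
with a value independent of the edge. This is the origin of the constant in the theorem.

Put $B=D(z,40\rho)$ and $[u]=\rho\max_B|\nabla u|+\sum_B|\nabla^2u|$. In the next lemma $u$ is any function.

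**Lemma 7.** *If $f$ is harmonic in $V\cap B$, then*
$$|T_{k,z}(u,f)|+|T^0_{k,z}(u,f)|\le H^C\,[u]\operatorname{osc}_Bf .$$
*For $V\supset B$, let $\Delta_{k,z}$ be the best constant, over all such $u$ and $f$, in*
$$|T_{k,z}(u,f)-T^0_{k,z}(u,f)|\le\Delta_{k,z}\,[u]\operatorname{osc}_Bf .$$
*Then $\Delta_{k,0}\to0$ along every sequence that is Brownian at scale $2^k$.*

*Proof.* Summation by parts bounds $T^0_{k,z}$, for every function $f$. For bounded $k$, the bound on $T_{k,z}$ follows from the Green function of a bounded set. This is controlled by inverse transition probabilities, whose bounded moments let us include them in $H^C$.

For larger $k$, normalize so that $u(z)=0$, $[u]\le1$ and $0\le f\le1$. Let $\tau_n$ be the $n$-th time the walk leaves $D^\circ(z,2\rho)$ after a fresh visit to $D(z,\rho)$. Write
$$I(t,t')=\sum_{t\le i<t'}u(X_i)\big(f(X_{i+1})-f(X_i)\big).$$
Rooting each loop at one of its exits gives
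$$T_{k,z}=-\sum_{n\ge1}\frac1n\sum_xE_x\big[\chi_{k,z}(X[0,\tau_n])\,I(0,\tau_n);\ X_{\tau_n}=x\big]. \tag{12}$$
Here the walk is killed on leaving $V\cap D(z,35\rho)$. Then $I$ is a martingale with bounded second moment. The number of exits is dominated by a geometric variable of mean $H^C$.

Divide the exit points into angular cells of diameter at most $\delta^2\rho$, each with a marked point $\hat x$, where $\delta\le1/2$. Split (12) at the exit time $\varsigma$ of $D^\circ(\hat x,\delta\rho)$.

*Before $\varsigma$.* From any point, the expected number of later exits at $x$ is at most $H^C\nu(x)$, where $\nu$ is the exit law from $z$. So $I(0,\varsigma)$ contributes at most $H^C$ times the largest oscillation of $f$ on the small discs.

*After $\varsigma$.* Harnack's inequality compares the laws of $X_\varsigma$ from $x$ and from $\hat x$. Once the starting point is replaced by $\hat x$, the sum over $x$ merely requires the endpoint to lie in the cell. For $\delta=1/2$, Doob's inequality bounds the result by $H^C$. This proves the first assertion, even with absolute values inside (12).

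Now take a Brownian sequence, with functions $u,f$ as above. Pass to a subsequence along which they converge. The contribution before $\varsigma$ is $O(\delta)$. Deleting the initial piece changes $\chi_{k,z}$ by $O(\delta)$, and the two laws of $X_\varsigma$ have ratio $1+O(\delta)$. Up to $O(\delta)$, (12) therefore equals
$$-\sum_{n\ge1}\frac1n\sum_{\hat x}E_{\hat x}\big[\chi_{k,z}(X[\varsigma,\tau_n])\,I(\varsigma,\tau_n);\ X_{\tau_n}\in\text{cell of }\hat x\big].$$

This converges to the same expression for Brownian motion, with an Itô integral in place of $I$. Indeed, freezing $u$ between successive displacements of size $\delta'\rho$ changes $I$ by $O(\delta')$ in $L^2$. The frozen sum is determined by the convergent walk of displacements, and the series in $n$ has uniform geometric tails.

Thus the limit of $T_{k,z}$ depends only on the limits of $u$ and $f$. It is also the limit of $T^0_{k,z}(u,\tilde f)$, where $\tilde f$ is discrete harmonic in $D(z,38\rho)$ and has the same limit as $f$. Finally $T^0_{k,z}(u,f-\tilde f)\to0$. ∎

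Put $d_k=\|\Delta_{k,0}\|_{12}$. The results of this section give
$$d_k\le C,\qquad d_k\to0\ \text{ if }k\to\infty\text{ and }s\to0\text{ in probability}. \tag{13}$$
Here $s$ refers to $L=2^k$, $\lambda=2$, and $N\ge N_0$ may vary along the sequence.

## V. The logarithmic Laws

### The conductivity

Set $\Sigma=\mathcal C\,(\alpha+\frac1{2\pi}\ln L)$. We must sum the errors of Lemma 7 over all scales. Taking absolute values would cost the unknown local slopes of $h$. Instead we write the sum as a gauge derivative, which lets us use independence.

The classical potential $u$ differs by $O(1/L)$ from an affine function of the potential kernel. Hence $|\nabla u|\le C/L$. At distance $d$ from the boundary, $|\nabla^2u|\le C/L^2+C/(L(1+d)^2)$. So $[u]\le C\rho/L$ for $\rho\le\lambda L$.

Call $(k,z)$ *interior* if $D^\circ(z,80\rho)\subset V$. At scale $k$, at most $CL/\rho$ other terms are non-zero. By Lemmas 7 and 4(ii), their contribution to $\sum_z(T_{k,z}-T^0_{k,z})(u,h)$ has $L^4$ norm at most $C(\rho/L)^\kappa$. These bounds are summable in $k$.

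For an interior pair, apply Lemma 3 to the graph of edges touching $D^\circ(z,80\rho)$, with that disc as interior. Let $\Phi_{k,z}$ be the variable in (4) for the functional $A=(T_{k,z}-T^0_{k,z})(u,\cdot)$. It is centred and depends only on these edges. The two-terminal gauge transformation restricts to one of this graph, so
$$\partial\Phi_{k,z}=(T_{k,z}-T^0_{k,z})(u,h).$$
Let $\Phi$ be the sum over interior pairs. Since $\sum_{\{x,y\}}(u_x-u_y)(h_x-h_y)=\mathcal C$, equation (11) gives
$$\alpha\mathcal C+T(u,h)=\Sigma+\partial\Phi+\mathcal R,\qquad \|\mathcal R\|_4\le C .$$
Combining this with (3) and (5), with $F$ and $F'$ evaluated at $a$,
$$\mathbb E[F\,(a-\Sigma)]=\mathbb E[F'a^*]+\mathbb E[F\mathcal R]+\mathbb E\big[\Phi\,\big(F\,(a-b)-aF'\big)\big]. \tag{14}$$

*The size of $\Phi$.* Let $m(L)=\|(1+a)^{-1}\|_2$ for the annulus with $\lambda=2$. Let $w$ be the flux $a$ of the annulus around $z$ with radii $40\rho$ and $80\rho$. Keep in $\mathcal E(f)$ only the paths that reach $B$. Then (8) gives
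$$\mathcal E(f)\ge \frac{w\,(\operatorname{osc}_Bf)^2}{4H(z,40\rho)^2},\qquad\text{so}\qquad |A|\le C\,\frac\rho L\,\Delta_{k,z}\,H(z,40\rho)\,w^{-1/2}.$$
By (7), $\|1/w\|_6\le C$. Hölder's inequality then gives $\|1/w\|_{3/2}\le Cm(40\rho)$. Hence (4) yields
$$\|\Phi_{k,z}\|_2\le C\frac\rho L\,d_k\sqrt{m(40\rho)},\qquad \|\Phi_{k,z}\|_4\le C\frac\rho L .$$
For each $k$ there are at most $C(L/\rho)^2$ terms, and they split into boundedly many families of independent variables. Expanding second and fourth moments, and then summing over $k$,
$$\|\Phi\|_2\le CE_L,\qquad \|\Phi\|_4\le C+CE_L,\qquad E_L=\sum_kd_k\sqrt{m(40\cdot2^k)}. \tag{15}$$
The sum runs over scales with interior pairs. For $\lambda=2$ these satisfy $40\cdot2^k<L$.

*A first bound.* Write $S=N+\ln L$. We claim that
$$m(L)\le C_*/S \tag{16}$$
with an absolute constant $C_*$.

Take $\lambda=2$ and $F=(1+a)^{-2}$, so that $\mathbb E F=m^2$. By (5), the quantity $Q=\mathbb E[(1+a)^{-3}(a-b)^2]$ satisfies $Q\le2m^2+4m\sqrt Q$. Thus $Q\le Cm^2$. Hölder's inequality in (14) now gives
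$$\Sigma\,m^2\le m+2m^2+C(1+\|\Phi\|_4)\,m^{3/2}.$$
Since $\Sigma\ge cS$, this implies (16), for a fixed $C_*$, whenever $\|\Phi\|_4\le\sqrt S$.

Suppose that (16) holds for all smaller $L$. Given $\delta>0$, (7) and (13) provide $k_0$ such that $d_k\le\delta$ for $k\ge k_0$ and all large $N$. Then (15) gives
$$\|\Phi\|_4\le C+C\sqrt{C_*}\,\big(k_0+\delta\sqrt S\big).$$
Choose $\delta$ small and then $N_0$ large, so that this is at most $\sqrt S$. For the smallest $L$ the sum $E_L$ is empty. This proves (16) by induction.

*The constant.* By (16), $a\to\infty$ and hence $s\to0$ in probability as $L\to\infty$, uniformly in $N\ge N_0$. So $d_k\to0$ uniformly by (13). For any fixed $\lambda$, and with $\ell=\log_2(\lambda L)$, we obtain
$$E_L\sqrt S\le C\sum_{k\le\ell}d_k\sqrt{\frac{N+\ell}{N+k}}\le C\sum_{k\le\ell}d_k\sqrt{\frac{1+\ell}{1+k}}=o(\ln L).$$

Take $F=1$ in (14). With (6) this gives $|\mathbb E\,a-\Sigma|\le C+CE_L\sqrt{\mathbb E\,a}$. Hence
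$$\mathbb E\,a=\Sigma+o(\ln L).$$
Next take $F=a-\Sigma$ and write $y=\|a-\Sigma\|_2$. Then
$$y^2\le(1+\|\Phi\|_2)(\Sigma+y)+Cy+C\|\Phi\|_4\,y\sqrt{\Sigma+y}.$$
Since $\|\Phi\|_4=o(\sqrt\Sigma)$, it follows that
$$\|a/\Sigma-1\|_2\to0. \tag{17}$$
All these estimates are uniform in $N\ge N_0$. By (2), part (a) is proved. ∎

### The density of states

Now $N$ is fixed. For the disc, put $\varrho=\sum_{e^-\notin V}W_e\,G(e^+,0)$. The number of visits $W_0\varrho$ is independent of $W_0$, and $\mathbb E\,W_0^{-1}=1/(2N-1)$. Lemma 1 therefore gives
$$2\pi\,\mathbb E\,n_L=\Big(1-\frac1{2N}\Big)\,\mathbb E\varrho .$$
If the origin is regarded as the inner terminal, then $b=1/G(0,0)$ and $a=b\varrho$. Equation (5) with $\Psi=1/b$ gives
$$\mathbb E\varrho=1+\mathbb E\,G(0,0). \tag{18}$$
This is finite by (7) and increasing in $L$. It suffices to treat $L=2^j$, and we index $G$ and $\varrho$ by $j$.

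Put $Z_j=G_j(0,0)-G_{j-1}(0,0)$. Let $a_j$ and $\Sigma_j$ belong to the annulus with radii $2^{j-1}$ and $2^j$, so that $\Sigma_j\sim j$. By the strong Markov property, both $Z_j$ and $\varrho_j/a_j$ are averages of $G_j(\cdot,0)$ over the sites within distance one of the circle $|x|=2^{j-1}$. We will show that their near equality survives averaging over the disorder.

*Separation of scales.* For $j$ above an absolute constant $j_0$ we have $Z_j\le\mathcal H_jZ_{j-1}$. Here $\mathcal H_j\ge1$ is of the form $H^C$ and depends only on the weights leaving $\{2^{j-4}<|x|<2^{j+3}\}$.

To see this, let $M$ be the maximum of $G_j(\cdot,0)$ at radius $2^{j-2}$. From radius $2^{j-1}$, the walk escapes before returning to that circle with probability at least $1/H^C$. Thus $M\le H^CZ_{j-1}+(1-1/H^C)M$, while $Z_j\le M$.

Set $y_j=\sum_{j_0\le i\le j}2^{i-j}\,\mathbb E Z_i$. We claim that, for fixed $K$, every $\Psi\ge0$ depending only on weights leaving $\{|x|>2^{j-K}\}$ satisfies
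$$\mathbb E[Z_j\Psi]\le C_{K,N}\,y_j\,\|\Psi\|_{3/2}. \tag{19}$$

There is a constant $C_1$ with $\mathbb P(\mathcal H_i>C_1)\le C\epsilon$. Let $i_*\in[j_0,j-K-20]$ be the largest index such that $\mathcal H_{i_*+1},\dots,\mathcal H_{i_*+10}\le C_1$. On $\{i_*=i\}$,
$$Z_j\le CZ_i\prod_{i+10<l\le j}\mathcal H_l .$$
Moreover, every run of ten indices in $(i+10,\,j-K-10]$ then contains one with $\mathcal H_l>C_1$. This last event, the product and $\Psi$ are jointly independent of $Z_i$.

By finite-range dependence, the event has probability at most $C_K(C\epsilon)^{c(j-i)}$. The product has $L^6$ norm at most $C^{j-i}$, with $C$ independent of $\epsilon$. As $\epsilon$ is small, Hölder's inequality bounds the contribution of $\{i_*=i\}$ by $C_K2^{i-j}\,\mathbb E Z_i\,\|\Psi\|_{3/2}$. If no such index exists, we start the product at $j_0$ and include $Z_{j_0}$ in Hölder's inequality. This contributes at most $C_{K,N}2^{-j}\|\Psi\|_{3/2}$, and (19) follows.

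*The recursion.* Let $\Xi$ be the largest ratio of maximum to minimum at radius $2^{j-1}$, over positive harmonic functions in $\{2^{j-K}<|x|<2^j\}$ that vanish on the outer terminal. For $K\ge3$ we have $\Xi\le H^C$.

Along a Brownian sequence, such functions have subsequential limits after normalization. The limits are Euclidean harmonic and vanish on the outer circle, because the exit probabilities converge. As $K\to\infty$ they approach multiples of $\ln(1/|x|)$, by Bôcher's theorem. Given $\delta>0$, Proposition 5 therefore lets us fix $K$ so that $\mathbb P(\Xi>1+\delta/2)\to0$.

Now
$$|\varrho_j/\Sigma_j-Z_j|\le Z_j\big(\Xi\,|a_j/\Sigma_j-1|+\Xi-1\big)\le Z_j(\delta+\Psi),$$
where $\Psi$ is the positive part of the bracket minus $\delta$. By (17), $\|\Psi\|_{3/2}\to0$. Put $x_j=\mathbb E\varrho_j/\Sigma_j$. Since $\delta$ is arbitrary, (19) gives $\mathbb E Z_j=x_j+o(y_j)$.

We have $y_j=\mathbb E Z_j+y_{j-1}/2$. Monotonicity of $\mathbb E\varrho_j$ gives $x_{j-1}\le(1+o(1))x_j$. It follows that $y_j/x_j$ is bounded, and so $\mathbb E Z_j\sim x_j$. By (18) this reads
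$$\mathbb E\varrho_j-\mathbb E\varrho_{j-1}=\frac{1+o(1)}j\,\mathbb E\varrho_j .$$
Thus $\mathbb E\varrho_j=j^{1+o(1)}$, which proves part (b). ∎

## VI. Conclusions

For the planar class D network with $N\ge N_0$, the one-loop law for the zero-energy conductivity of an annulus is asymptotically exact at arbitrarily large sizes. The reason is Lemma 2. It identifies the whole mean quantum correction with a sum over loops, so a leading-order Brownian approximation at each scale determines the coefficient $1/\pi$.

The result also answers the question of Kalisch and Braak for this extended system. The enhancement of the DOS at zero energy survives the macroscopic limit and diverges with logarithmic exponent one.

The constant $N_0$ comes from a compactness argument and is not explicit. We have not treated small $N$ or non-zero energy, and we have not shown that $\mathbb E\,n_L/\ln L$ converges.
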